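# SEQUENTIAL MONTE CARLO WITH FACTORIAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Halton's third sequential method for $N$ linear equations uses one matrix-vector product per stage and converges geometrically. Under his hypothesis, and in exact arithmetic, we construct a process which sees the matrix only through $s$ products and has relative error at most $\{C\log^8(Ns/\delta)/s\}^{s/2}$ with probability at least $1-\delta$. For large $s$ and $N\geqslant 4s+4$, no such process can guarantee an error below $(c/s)^{s/2}$. When $N$ is at least a constant times $s^3$, deterministic processes can guarantee only a geometric rate. For ill-conditioned matrices satisfying a resolvent bound in the maximum norm, we also bound the best exponent above and below, within a stated range of condition numbers.

**1. *Processes and their cost.*** By a *process of cost $s$* for the system of $N$ real equations

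$$Ax=b \tag{1}$$

we mean a computation which is given $b$ and certain numerical bounds on $A$, forms at most $s$ products $Az$ with vectors of its own choosing, and returns an estimate $Z$ of $x$. It has no other access to $A$. It may use random numbers, and its arithmetic, including rounding to integers, is exact. We write $\|\cdot\|$ for the maximum norm and the associated row-sum norm, and $|\cdot|$ for Euclidean length. The *relative error* is $\|Z-x\|/\|x\|$.

For a system $x=a+Hx$, each stage of the third sequential method of Halton (**8**) forms the residual of the current estimate, at the cost of one product. It then estimates the correction by random walks with transition probabilities $p_{ij}$. His Theorem 9 and Lemma 6 show that the greatest variance $V^{(s)}$ of a component after $s$ stages satisfies

$$V^{(s)}\leqslant\Big(\frac{\sigma}{1-\sigma}\Big)^{s-1}V^{(1)}\quad\text{if}\quad \sigma=\max_i\sum_j H_{ij}^2/p_{ij}<\tfrac12. \tag{2}$$

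He concluded that the method is about as efficient as classical iteration. The later theory of such methods has likewise been concerned with geometric convergence.†

† See Halton (**9**) and Benzi *et al.* (**2**), and, for importance sampling, Kollman *et al.* (**13**) and Baggerly, Cox and Picard (**1**). If walks are free of charge, one can of course improve (2) by taking ever more of them. Here all information about the matrix is paid for in products.

Two more recent results might suggest that nothing better is possible. Dereziński, Epperly and Meyer (**7**) prove that, for matrices with Euclidean condition number $\kappa_2$, even randomized processes need of order $\kappa_2\log(1/\epsilon)$ products to reach accuracy $\epsilon$; see also Shamir (**17**). Rodomanov and Nesterov (**15**) obtain bounds of the form $(N\kappa_2/s)^{s/2}$ for quasi-Newton methods, but these say nothing until $s>N$, when the whole matrix could have been read.

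We shall show that, under (2), a bound of this last form holds with high probability, with $N$ replaced by a power of a logarithm. When $\log(N/\delta)=s^{o(1)}$, the squared error falls from geometric size to $(s!)^{-1+o(1)}$. The result (Theorem 1) extends to every $H$ with $\|H\|<1$ and to every non-singular symmetric $A$, with constants depending on the condition number in the maximum norm. In §5 we prove that the exponent is best possible and that random numbers are necessary to attain it. In §§6 and 7 we allow the condition number to exceed any fixed power of $s$, assuming a bound on the resolvent.

Throughout, $N,s,\kappa\geqslant2$ and $0<\delta\leqslant\frac12$. The letters $C$, $c$ and the $O$-symbol denote absolute constants, and

$$\Lambda=\log(2N\kappa s/\delta),\qquad \zeta=\delta/(2s). \tag{3}$$

**2. *Sampling a matrix by multiplication.*** A set of Neumann–Ulam walks amounts to a sparse random approximation to the inverse matrix. We first construct such an approximation to an arbitrary matrix $G$, with $\|G\|\leqslant g$, from approximate products with $G$.‡

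‡ The ingredients come from the theory of data streams. Repeated halving is due to Indyk and Woodruff (**10**), and its telescoping form to Braverman and Ostrovsky (**3**). For medians over random partitions and tests of binary digits, see Cormode and Muthukrishnan (**5**, **6**).

Given $\eta$ with $1/s\leqslant\eta\leqslant1$, put

$$L=\lceil C_0\Lambda\rceil,\qquad k=\lceil L^2/\eta^2\rceil,\qquad \tau=1/k.$$

Take independent random signs $\varepsilon_{lj}$, for $0\leqslant l<L$ and $1\leqslant j\leqslant N$, and define vectors $\pi^{(l)}$ by

$$\pi^{(0)}_j=1,\qquad \pi_j^{(l+1)}=(1-\varepsilon_{lj})\pi_j^{(l)}.$$

Independently, take $L$ partitions of the indices into $20k$ classes, all assignments being independent and uniform. Let $I_\nu$, for $1\leqslant\nu\leqslant\lceil\log_2N\rceil$, be the set of $j$ for which the $\nu$th binary digit of $j-1$ is one. The *test vectors* are the restrictions of each $\pi^{(l)}$, $l<L$, to each class $B$ and to each set $B\cap I_\nu$. They number $O(\Lambda^5\eta^{-2})$, and their norms do not exceed $2^L$.

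Suppose that we can evaluate a fixed map $f$ such that

$$\|f(z)-Gz\|\leqslant g/k\quad\text{whenever}\quad\|z\|\leqslant2^L. \tag{4}$$

Let $y$ be a row of $G/g$, so that $\sum_j|y_j|\leqslant1$, and put $y^{(l)}_j=\pi^{(l)}_jy_j$. The values of $f/g$ at the test vectors give *readings*, accurate to within $\tau$, of the sums of $y^{(l)}$ over the sets $B$ and $B\cap I_\nu$.

For each $l$ we proceed as follows. Each class $B$ nominates the index, if there is one, which lies in just those $I_\nu$ for which the reading on $B\cap I_\nu$ exceeds $2\tau$ in modulus. Let $\mu_j$ be the median of the readings on the $L$ classes containing $j$. Put $\hat y^{(l)}_j=\mu_j$ if $j$ has been nominated and $|\mu_j|>6\tau$, and put $\hat y_j^{(l)}=0$ otherwise. Finally set

$$\hat y_j=\sum_{l<L}\varepsilon_{lj}\,\hat y^{(l)}_j.$$

The matrix $\hat G$ with rows $g\hat y$ will be called a *table* for $G$. The work of forming a row from its readings, and the number of its non-zero elements, are both $O(\Lambda^5\eta^{-2})$.

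LEMMA 1. *If $C_0$ is sufficiently large, then for each fixed vector $v$, with probability at least $1-\zeta$,*

$$\|(\hat G-G)v\|\leqslant\eta g\|v\|. \tag{5}$$

*Proof.* Fix a row and a value of $l$. The quantity

$$T=\sum_j\min(1,|y^{(l)}_j|/\tau)$$

is a sum of independent variables in $[0,1]$, with mean at most $k$. By Chernoff's inequality, $T\leqslant2k$ except with probability $e^{-k/3}$.

Call a partition *clean for $j$* if the sum of $|y^{(l)}_{j'}|$ over the other members of the class of $j$ is at most $\tau$. If it is not clean, those members contribute at least one to $T$. Given signs for which $T\leqslant2k$, Markov's inequality bounds the probability of this by $2k/20k=1/10$. By Hoeffding's inequality, except with probability $Ne^{-0.32L}$, more than half the partitions are clean for every $j$. Let $\mathscr E_l$ be the event that this happens and that $T\leqslant2k$.

On $\mathscr E_l$ we have $|\mu_j-y_j^{(l)}|\leqslant2\tau$ for all $j$. Also, any $j$ with $|y^{(l)}_j|>4\tau$ is nominated by its class in a clean partition. Thus every element exceeding $8\tau$ in modulus is retained, and every retained element exceeds $4\tau$. It follows that $|y_j^{(l)}-\hat y_j^{(l)}|\leqslant\min(|y_j^{(l)}|,8\tau)$, whence

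$$|y^{(l)}-\hat y^{(l)}|^2\leqslant64\tau^2T\leqslant128/k. \tag{6}$$

Now $\varepsilon_{lj}y^{(l)}_j=y^{(l)}_j-y^{(l+1)}_j$, and $\pi^{(L)}=0$ except with probability $N2^{-L}$. When $\pi^{(L)}=0$, therefore,

$$\sum_j(y_j-\hat y_j)v_j=\sum_{l<L}\sum_j\varepsilon_{lj}(y^{(l)}_j-\hat y^{(l)}_j)v_j.$$

Multiply the $l$th inner sum by the indicator of $\mathscr E_l$, and call the resulting total $X$. Since $f$ is fixed, $y^{(l)}$, $\hat y^{(l)}$ and $\mathscr E_l$ depend only on the partitions and on the signs with first index less than $l$. Conditioning successively and using (6), we get

$$\operatorname{mean}(e^{tX})\leqslant\exp(64Lt^2\|v\|^2/k).$$

Hence $|X|>\eta\|v\|$ has probability at most $2\exp\{-k\eta^2/(256L)\}\leqslant2e^{-L/256}$. Summing over rows, we find that (5) fails with probability at most

$$N2^{-L}+NL(e^{-k/3}+Ne^{-0.32L})+2Ne^{-L/256}.$$

This is at most $\zeta$ for large $C_0$, and the Lemma is proved.

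**3. *The re-use of samples.*** A table is too expensive to be discarded after one stage. Yet Lemma 1 applies only to vectors independent of the table, and a residual depends on all the tables already used. We remove this dependence by rounding the estimate at intervals.§

§ The device is that of Saks and Zhou (**16**). Jin, Karmarkar, Sidford and Wang (**12**) use a related perturbation to re-use samples in variance reduction, including for Markov decision processes. Theirs is the closest earlier method known to us. It assumes a separate source of samples, and its principal bounds suppress the logarithms of the accuracy which are our concern.

For $h>0$ and a *shift* $U$ uniform in $(0,1)$, define rounding with mesh $h$ by

$$[y]_j=h\lfloor y_j/h+U\rfloor,\qquad\text{so that}\quad\|[y]-y\|\leqslant h.$$

LEMMA 2. *If $y$ is independent of $U$, then, with probability at least $1-\zeta$, we have $[y']=[y]$ for all $y'$ such that $\|y'-y\|\leqslant\zeta h/(2N)$.*

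*Proof.* The conclusion holds unless some $y_j/h+U$ lies within $\zeta/(2N)$ of an integer. For each $j$ this has probability $\zeta/N$.

We assume in §§3, 4 and 6 that (1) is scaled so that

$$\|A\|\leqslant1,\qquad\|A^{-1}\|\leqslant\kappa, \tag{7}$$

and that $b\ne0$. Let $\Phi$ be a random map, which we call an *epoch*, and let $\rho>0$. Put

$$h_n=(2N\rho/\zeta)^n\kappa\|b\|,\qquad Z_0=0,\qquad Z_n=[\Phi(Z_{n-1})], \tag{8}$$

where the $n$th rounding has mesh $h_n$ and a new independent shift. The same $\Phi$ is used every time.

LEMMA 3. *Suppose that, for each fixed $Z$, $\|\Phi(Z)-x\|\leqslant\rho\|Z-x\|$ except with probability $\zeta'$. Then, except with probability $n(\zeta+\zeta')$,*

$$\|Z_n-x\|\leqslant(2N\rho/\zeta)^n\kappa\|x\|.$$

*Proof.* Put $X_0=0$, and let $X_r$ be the result of applying the $r$th rounding to $x$ itself. These vectors are independent of $\Phi$, and $\|X_r-x\|\leqslant h_r$. Except with probability $\zeta'$, therefore,

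$$\|\Phi(X_{r-1})-x\|\leqslant\rho h_{r-1}=\zeta h_r/(2N).$$

By Lemma 2, $[\Phi(X_{r-1})]=X_r$ except with probability $\zeta+\zeta'$. If this equation holds for all $r\leqslant n$, induction gives $Z_n=X_n$. Since $\|b\|\leqslant\|x\|$, the result follows.

**4. *The factorial method.*** To make the tables we need some classical iteration, which may be slow. We suppose that a polynomial $P$ of degree at most $w$ is known, with

$$P(0)=1,\qquad\|P(A)^n\|\leqslant2^{-n}\sqrt N\quad(n\geqslant1). \tag{9}$$

Two cases are of particular interest.

(a) Let $x=a+Hx$ with $\|H\|\leqslant\gamma<1$. Then (7) and (9) hold with $A=\frac12(I-H)$, $b=\frac12a$, $\kappa=2/(1-\gamma)$, $w=\lceil1/(1-\gamma)\rceil$ and $P(A)=H^w$. By Cauchy's inequality $\|H\|^2\leqslant\sigma$, so Halton's hypothesis allows $\kappa=7$ and $w=4$.

(b) Let $A$ be any symmetric matrix satisfying (7). Its eigenvalues have moduli between $1/\kappa$ and $1$. The row-sum norm is at most $\sqrt N$ times the spectral norm, so (9) holds with $P(A)=(I-A^2)^{\lceil\kappa^2\rceil}$ and $w=2\lceil\kappa^2\rceil$.

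The method is as follows. We make $m=\lceil\Lambda\rceil$ independent tables $\hat G_1,\dots,\hat G_m$ for $G=A^{-1}$, with $g=\kappa$. An epoch consists of the $m$ stages

$$Z\ \longmapsto\ Z+\hat G_r(b-AZ)\qquad(r=1,\dots,m), \tag{10}$$

and epochs are repeated as in (8). Each stage is Halton's correction, with a table in place of the walks, and costs one product.

THEOREM 1. *If (7) and (9) hold, there is a process of cost $s$, using $O(Ns^2)$ other arithmetic operations, for which*

$$\|Z-x\|\leqslant\Big(\frac{Cw\kappa^2\Lambda^8}{s}\Big)^{s/2}\|x\| \tag{11}$$

*with probability at least $1-\delta$.*

*Proof.* If the bracket in (11) is at least one, take $Z=0$. Otherwise put

$$\eta^2=C_1w\Lambda^8/s,$$

where $C_1\geqslant1$ is chosen below and $C\geqslant C_1$. Then $\eta\geqslant s^{-1/2}$ and $\eta\kappa\leqslant1$.

For the map in (4) take $f(z)=A^{-1}\{I-P(A)^r\}z$. Since $P(0)=1$, this is a polynomial in $A$ applied to $z$, and costs at most $wr$ products. Its error is at most $2^{L-r}\kappa\sqrt N$, so (4) holds with $r=O(\Lambda)$, the constant being independent of $C_1$. All $m$ tables thus cost $O(w\Lambda^7\eta^{-2})$ products. We choose $C_1$ so that this is at most $s/\Lambda$.

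The stage (10) replaces the error $e=x-Z$ by $(G-\hat G_r)Ae$. In an epoch starting from a fixed vector, $Ae$ is independent of $\hat G_r$. By Lemma 1, the hypothesis of Lemma 3 holds with $\rho=(\eta\kappa)^m$ and $\zeta'=m\zeta$.

We perform $n=\lfloor(s-s/\Lambda)/m\rfloor$ epochs. Since $s>C\Lambda^8$, we have $s-2s/\Lambda\leqslant nm\leqslant s$. The exceptional probability is at most $n(m+1)\zeta\leqslant\delta$. Outside the exceptional event, the relative error is at most

$$\kappa(2N/\zeta)^n(\eta\kappa)^{nm}\leqslant\kappa(2N/\zeta)^{s/\Lambda}\,s^{s/\Lambda}\,(\eta\kappa)^s.$$

By (3), each of the first three factors on the right is $e^{O(s)}$. This gives (11) for large $C$. Finally, a table has $O(s)$ non-zero elements in each row, so that a stage needs $O(Ns)$ operations, and the construction of the tables needs $O(Ns)$ in all. This proves the Theorem.

**5. *The best possible rate.*** We now consider systems $x=a+Hx$ with $\|H\|\leqslant\frac12$. These satisfy Halton's hypothesis: taking $p_{ij}=\frac32|H_{ij}|$, and stopping the walk with the remaining probability, gives $\sigma\leqslant\frac13$. The lower bounds of this section place no limit on the arithmetic done between products.†

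† Conditioning a Gaussian matrix on past products is a standard technique; see Simchowitz, El Alaoui and Recht (**18**) and the account in Dereziński *et al.* (**7**). Theorem 3 adapts the resisting oracle of Nemirovski and Yudin (**14**) to the maximum norm.

THEOREM 2. *Let $s$ be sufficiently large and $N\geqslant4s+4$. For every process of cost $s$ there is a system, with $H$ symmetric and $\|H\|\leqslant\frac12$, on which the relative error is at least $(c/s)^{s/2}$ with probability at least $\frac34$.*

*Proof.* Bordering $H$ and $a$ with zeros, we may suppose that $N=4s+4$. Let $a$ be a coordinate vector, and put $H=\Gamma/(4N)$ and $B=I-H$. Here $\Gamma$ is symmetric, with independent centred Gaussian elements of variance one above the diagonal and two on it. The absolute row sums of $\Gamma$ are all at most $2N$, and so $\|H\|\leqslant\frac12$, except with probability $Ne^{-cN}$.

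Fix the random numbers of the process, and allow it one more product, with its final estimate. We may then suppose that it multiplies by orthonormal vectors $v_1,\dots,v_{s+1}$ whose span contains $Z$. Let $E_t$ be the span of $Bv_1,\dots,Bv_t$. Let $F_t$ be the span of $E_{t-1}$, $a$ and $v_1,\dots,v_t$. This space is determined before the $t$th product, and has dimension at most $2t\leqslant N/2$.

The law of $\Gamma$ is invariant under orthogonal changes of basis. By induction, its compression to the orthogonal complement of $v_1,\dots,v_{t-1}$, given the first $t-1$ products, is a Gaussian matrix of the same kind. The projection of $\Gamma v_t$ on $F_t^\perp$ is therefore standard Gaussian. Its length is at least $\frac12\sqrt N$ except with probability $e^{-cN}$, and then

$$\operatorname{dist}(Bv_t,\,E_{t-1}+\mathbb Ra)\geqslant1/(8\sqrt N). \tag{12}$$

Project $a$ and $Bv_t$ on $E_{t-1}^\perp$, and compute in two ways the area of the parallelogram which they span. This gives

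$$\operatorname{dist}(a,E_t)\operatorname{dist}(Bv_t,E_{t-1})=\operatorname{dist}(a,E_{t-1})\operatorname{dist}(Bv_t,E_{t-1}+\mathbb Ra).$$

If $\|H\|\leqslant\frac12$, symmetry shows that the spectral norm of $B$ is at most $\frac32$. Thus (12) yields $\operatorname{dist}(a,E_t)\geqslant\operatorname{dist}(a,E_{t-1})/(12\sqrt N)$.

Except with probability $2Ne^{-cN}$, it follows that $\|H\|\leqslant\frac12$ and

$$\tfrac32\sqrt N\,\|Z-x\|\geqslant|a-BZ|\geqslant(12\sqrt N)^{-s-1}.$$

As $\|x\|\leqslant2$, the relative error is then at least $(12\sqrt N)^{-s-2}\geqslant(c/s)^{s/2}$. Averaging over the random numbers of the process, we obtain a fixed $H$ with the required property.

THEOREM 3. *Let $0<\gamma<1$ and $N\geqslant2s(s+1)(s+2)$. For every deterministic process of cost $s$, even one allowed products with the transpose, there is a system with $\|H\|\leqslant\gamma$ on which the relative error is at least $\frac12\gamma^{s+1}$.*

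*Proof.* Take disjoint blocks of $D=2s(s+1)$ indices, numbered $0,\dots,s+1$. Let $a=u_0$ be the indicator of block $0$. When the process submits its $r$th vector $z_r$, choose for $u_r$ an extreme point of the set of vectors which are supported on block $r$, have norm at most one, and are orthogonal to $z_1,\dots,z_r$. Choose $u_{s+1}$ similarly, orthogonal to $z_1,\dots,z_s$. Each $u_r$ has at least $D-s$ elements equal to $\pm1$. Put

$$H=\frac\gamma D\sum_{t=0}^su_{t+1}u_t^{\mathsf T}.$$

Then $\|H\|\leqslant\gamma$. Both $Hz_r$ and $H^{\mathsf T}z_r$ involve only $u_0,\dots,u_r$, so they can be supplied when requested.

Since $Hu_t=\gamma D^{-1}|u_t|^2u_{t+1}$ for $t\leqslant s$, we have $\|x\|=1$, and the last block of $x$ has norm at least

$$\gamma^{s+1}(1-s/D)^{s+1}\geqslant\tfrac12\gamma^{s+1}.$$

Changing the sign of $u_{s+1}$ reverses this block and alters none of the products. One of the two signs gives the stated error.

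COROLLARY. *Let $\epsilon\to0$ and $\ell=\log(1/\epsilon)$, and suppose that $N\geqslant\ell^4$ and $\log N=\ell^{o(1)}$. The least cost at which relative error $\epsilon$ can be attained with probability $\frac23$, on every system with $\|H\|\leqslant\frac12$, is*

$$\{2+o(1)\}\,\ell/\log\ell.$$

*For deterministic processes it is $\{1+o(1)\}\,\ell/\log2$.*

*Proof.* When $s$ is of order $\ell/\log\ell$, the bounds of Theorems 1 and 2 are both $\exp[-\{\frac12+o(1)\}s\log s]$. This gives the first statement. The second follows from Theorem 3, since the estimate $\sum_{t\leqslant s}H^ta$ has error $H^{s+1}x$.

**6. *The nested method.*** Theorem 1 says nothing when $\kappa^2>s$. To go further we replace (9) by the assumption that, for a known $M\geqslant1$,

$$\lambda\|(\lambda I+A)^{-1}\|\leqslant M\qquad(\lambda>0). \tag{13}$$

This condition is unaffected by positive scaling of $A$. By the Neumann series it holds for $I-H$ whenever all powers of $H$ have norm at most $M$. In case (a) of §4 it holds with $M=1$.

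We shall approach $A$ through a sequence of shifted matrices, using the tables for each to make those for the next.‡ Put

$$\beta=1-\frac1{4M},\qquad\lambda_j=5\beta^j,\qquad A_j=\lambda_jI+A,\qquad G_j=A_j^{-1},$$

for all integers $j$. Let $d$ be the least integer for which $K=\beta^{-d}\geqslant s^{1/20}$, and suppose $s$ so large that $K\geqslant34$. A *table of index $j$* is a table for $G_j$ with

$$g=M/\lambda_j,\qquad\eta=1/(25M^3K^2).$$

‡ Continuation in a shift is familiar; Jambulapati *et al.* (**11**), for example, use such a homotopy to recover preconditioners. The recursion (14) has the shape of a multigrid W-cycle. Smoothing before a Monte Carlo correction occurs in the synthetic acceleration methods analysed by Benzi *et al.* (**2**).

Define approximations $S_j(r)$ to $G_jr$ as follows. For $j\leqslant0$, let $S_j(r)=r/\lambda_j$. For $j\geqslant1$, let $S_j(r)=y_3$, where

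$$y_1=S_{j-d}(r),\quad y_2=y_1+\hat G_j(r-A_jy_1),\quad y_3=y_2+S_{j-d}(r-A_jy_2), \tag{14}$$

and $\hat G_j$ is a table of index $j$. A different table is used at every occurrence in the recursion. If $j\leqslant td$, an evaluation uses fewer than $2^t$ tables and at most $2^{t+1}-2$ products.

LEMMA 4. *Assume (7) and (13), and put $u=G_jr$ and $y=S_j(r)$. If (5) holds at every application of a table in this evaluation, then*

$$\|u-y\|\leqslant\tfrac15\|u\|,\qquad\|A_j(u-y)\|\leqslant\lambda_j\|u\|. \tag{15}$$

*For $j\geqslant1$ the factor $\frac15$ may be replaced by $2/(5K)$.*

*Proof.* For $j\leqslant0$ we have $y-u=Au/\lambda_j$ and $\lambda_j\geqslant5$, which give (15).

Let $j\geqslant1$, and assume (15) for $i=j-d$. Consider an evaluation $y'=S_i(A_je)$, and put

$$u'=G_iA_je=e-(\lambda_i-\lambda_j)G_ie.$$

By (13), $\|e-u'\|\leqslant M\|e\|$ and $\|u'\|\leqslant2M\|e\|$. Moreover,

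$$A_j(e-y')=A_i(u'-y')+(\lambda_i-\lambda_j)y'.$$

Since $\lambda_i=K\lambda_j$ and $\|y'\|\leqslant\frac65\|u'\|$, we obtain

$$\|e-y'\|\leqslant2M\|e\|,\qquad\|A_j(e-y')\|\leqslant5MK\lambda_j\|e\|. \tag{16}$$

Apply (16) first with $e=u$. As $u-y_2=(G_j-\hat G_j)A_j(u-y_1)$, it follows from (5) that $\|u-y_2\|\leqslant5\eta M^2K\|u\|$. Applying (16) again, with $e=u-y_2$, gives

$$\|u-y_3\|\leqslant10\eta M^3K\|u\|,\qquad\|A_j(u-y_3)\|\leqslant25\eta M^3K^2\lambda_j\|u\|.$$

The choice of $\eta$ completes the induction.

THEOREM 4. *There is a constant $C_2$ with the following property. If (7) and (13) hold, and*

$$s\geqslant(2M\Lambda)^{C_2},\qquad\log\kappa\leqslant(\log s)^2/144, \tag{17}$$

*then a process of cost $s$ attains, with probability at least $1-\delta$, relative error at most $s^{-\theta s}$, where $\theta=c\,\kappa^{-14/\log s}$.*

*Proof.* Let $J$ be the least index with $\lambda_J\leqslant1/(5K\kappa)$, and let $t=\lceil J/d\rceil$. Then $\beta^{-J}\leqslant34K\kappa$, so that $J=O(M\Lambda)$ and $t\leqslant3+\log\kappa/\log K$. By (17),

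$$2^t\leqslant8\kappa^{14/\log s}\leqslant8s^{1/10}. \tag{18}$$

Also $\eta^{-2}=O(M^6s^{1/5})$, and $\eta\geqslant1/s$ when $C_2$ is large. Choose an integer $q=O(\Lambda)$ with $2^q\geqslant\max(\kappa,\,2^{L+1}kN/\zeta)$.

A *cycle* for a system with matrix $\lambda I+A$, where $0\leqslant\lambda<\lambda_j$, consists in forming the residual $r$ and adding $S_j(r)$ to the estimate. It costs at most $2^{t+1}$ products. If the error before the cycle is $e$, then $u=G_jr=e-(\lambda_j-\lambda)G_je$, and the new error is $(e-u)+\{u-S_j(r)\}$. Under the hypothesis of Lemma 4 we have two cases.

(i) If $\lambda=\lambda_{j+1}$, then $\|e-u\|\leqslant\frac14\|e\|$. The cycle multiplies the norm of the error by at most $\frac14+\frac15\cdot\frac54=\frac12$.

(ii) If $j=J$ and $\lambda=0$, then $\|G_J\|\leqslant\kappa/(1-\lambda_J\kappa)\leqslant\frac54\kappa$, and so $\|e-u\|\leqslant\|e\|/(4K)$. The factor is at most $1/(4K)+\frac54\cdot2/(5K)<1/K$.

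For $j=1,\dots,J$ in turn we make $q2^t$ tables of index $j$, each with its own signs, partitions and shift. For a test vector $z$ we approximate $G_jz$ by $q$ cycles of type (i), starting from zero. These use tables of lower index, none of them twice for the same $z$. We round the result with mesh $g/k$ and use it in place of $f(z)$. The whole construction costs

$$O(J\cdot q2^t\cdot\Lambda^5\eta^{-2}\cdot q2^t)=O(M^7\Lambda^8s^{2/5})$$

products, which is at most $s/2$ for large $C_2$.

Define *ideal* tables from the same random numbers by taking $f(z)=[G_jz]$. They are mutually independent, and Lemma 1 applies to each, conditionally on its shift. Imagine all the cycles just described to be run with ideal tables. Each table is then applied to a vector which depends only on a test vector of higher index and on other tables. Thus each application violates (5) with probability at most $\zeta$.

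If there is no violation, every computed vector lies within $2^{L-q}g\leqslant\zeta g/(2Nk)$ of the corresponding $G_jz$. By Lemma 2 it rounds to $[G_jz]$, except on a further event of probability $\zeta$. Outside all these exceptional events, induction on $j$ shows that the actual tables coincide with the ideal ones.

Now let an epoch consist of $q$ cycles of type (ii), with distinct tables. Lemma 3 applies to the ideal epoch with $\rho=K^{-q}$, and with $\zeta'$ equal to $\zeta$ times the number of tables used in it. We can afford

$$n=\lfloor s/(q2^{t+2})\rfloor\geqslant s/(q2^{t+3})$$

epochs. Since $2N/\zeta\leqslant K^{q/2}$ and $\kappa\leqslant K^{q/4}$, the relative error is at most

$$\kappa K^{-nq/2}\leqslant K^{-nq/4}\leqslant s^{-s/(640\cdot2^t)}.$$

The entire process involves at most $s$ applications of tables and at most $s$ roundings. The exceptional events therefore have total probability at most $2s\zeta=\delta$, and (18) gives the result.

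**7. *The limit imposed by ill-conditioning.*** We show that the exponent in Theorem 4 must decrease exponentially with $\log\kappa/\log s$. The idea is to hide a long product of random rotations in a matrix satisfying (13). We first show that such a product cannot be evaluated in fewer rounds than it has factors.§

§ The conditional law used in Lemma 5 is a two-sided form of the hidden Haar theorem of Dereziński *et al.* (**7**).

LEMMA 5. *Let $s<d\leqslant2s$ and $D=100s^3$. Let $W_1,\dots,W_d$ be independent, uniformly distributed orthogonal matrices of order $D$, and let $v_0$ be a given unit vector. In each of $s$ rounds a process submits one vector for each $i$, and then receives its product with $W_i$ or $W_i^{\mathsf T}$, as it has chosen. Its final estimate lies within Euclidean distance $\frac12$ of $v=W_d\cdots W_1v_0$ with probability less than $\frac23$.*

*Proof.* Fix the random numbers of the process. Within each round, reveal the answers in the order $i=d,d-1,\dots,1$. At any moment $W_i$ is known on a subspace $E_i$ of dimension at most $s$, since an answer $W_i^{\mathsf T}y=z$ states that $W_iz=y$. By invariance and induction, the $W_i$ are conditionally independent, and each acts on $E_i^\perp$ as a uniformly distributed isometry onto $(W_iE_i)^\perp$.

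Let $Q_i$ agree with $W_i$ on $E_i$ and vanish on $E_i^\perp$. Then $m_j=Q_j\cdots Q_1v_0$ is the conditional mean of $W_j\cdots W_1v_0$. Put $m_0=v_0$.

An answer giving new information on $W_i$ adds to $Q_i$ a term $yz^{\mathsf T}$, where $y$ and $z$ are unit vectors. One of them is determined beforehand, and the other is uniform on the sphere of a subspace of dimension at least $D-s$. For $j>i$, the change in $m_j$ is

$$(z^{\mathsf T}m_{i-1})\,Q_j\cdots Q_{i+1}y.$$

It has conditional mean zero and mean square length at most $s/(D-s)$. If $y$ is the random vector, this is because $Q_j\cdots Q_{i+1}$ is a contraction of rank at most $s$. If $z$ is the random vector, it is because $|m_{i-1}|\leqslant1$.

Let $\alpha_{j,r}$ be the mean of $|m_j|^2$ after round $r$. Just after the answer for $W_j$ in that round, $|m_j|\leqslant|m_{j-1}|$, and $m_{j-1}$ has not changed since the preceding round. Allowing for the remaining answers, we obtain

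$$\alpha_{j,r}\leqslant\alpha_{j-1,r-1}+ds/(D-s).$$

Since $\alpha_{j,0}=0$ for $j\geqslant1$, and $d>s$, it follows that $\alpha_{d,s}\leqslant ds^2/(D-s)<1/49$.

Let $e$ be the unit vector along the final estimate, chosen arbitrarily if the estimate is zero. Then $\operatorname{mean}(e^{\mathsf T}v)=\operatorname{mean}(e^{\mathsf T}m_d)<1/7$. But an estimate within $\frac12$ of $v$ has $e^{\mathsf T}v\geqslant\sqrt3/2$. Success with probability $\frac23$ would make the mean at least $(\sqrt3-1)/3>1/7$. This contradiction proves the Lemma.

THEOREM 5. *Let $\kappa\geqslant s^9$ and $N\geqslant400s^4$. For every process of cost $s$, even one allowed products with the transpose, there is a system satisfying (7), and (13) with $M=2$, on which the relative error is at least*

$$s^{-17-\theta's},\qquad\theta'=32\,\kappa^{-1/(24\log s)}, \tag{19}$$

*with probability at least $\frac13$.*

*Proof.* Put $D=100s^3$ and $R=4s\sqrt D$, so that $R\leqslant s^8$. Let $t\geqslant0$ be the greatest integer with $2^t\leqslant s$ and $2R^{2t+1}\leqslant\kappa$. Put $m=\lfloor s/2^t\rfloor+1$ and $d=m2^t$. Then $s<d\leqslant2s$.

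Define strings of integers by letting $\omega_0$ consist of a single zero, and letting $\omega_l$ consist of two copies of $\omega_{l-1}$ followed by the term $l$. Write $m$ copies of $\omega_t$ in succession as $l_1,\dots,l_n$, and put $l_0=0$. Among $l_1,\dots,l_n$ there are $d$ zeros, and $n+1\leqslant4s$.

The *excess* of a string is the number of its positive terms less the number of its zeros. By induction, $\omega_l$ has excess $-1$, and each of its non-empty initial segments has excess at most $-1$.

Each position $p\geqslant1$ ends a copy of $\omega_{l_p}$. Its *ancestors* are the positions which end the larger copies containing this one. They carry the terms $l_p+1,l_p+2,\dots,t$ in order. Position $0$ has no ancestors. For $p<q$, let $\alpha$ be the number of ancestors of $p$ not exceeding $q$, and let $e$ be the excess of $l_{p+1},\dots,l_q$. This string is made up of those $\alpha$ ancestors, some complete strings $\omega_l$, and possibly an initial segment of another. Hence

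$$e\leqslant-1\ \text{ if }\alpha=0,\qquad e\leqslant\alpha\leqslant t-l_p\ \text{ always}. \tag{20}$$

In particular, $e-2\alpha\leqslant-1$.

Put $\nu_p=R^{-2l_p}$. For $p\geqslant1$, let $T_p=RI$ if $l_p>0$, and let $T_p=R^{-1}W_i$ if $l_p$ is the $i$th zero of $l_1,\dots,l_n$. Define a matrix $B$, with $n+1$ blocks of order $D$ in each direction, by

$$(Bx)_0=x_0,\qquad(Bx)_p=\nu_p(x_p-T_px_{p-1})\quad(1\leqslant p\leqslant n).$$

An orthogonal matrix of order $D$ has row-sum norm at most $\sqrt D$. Therefore $\|B\|\leqslant2$ and $\|T_q\cdots T_{p+1}\|\leqslant R^e\sqrt D$.

For $\lambda\geqslant0$, the matrix $(\lambda I+B)^{-1}$ is block lower triangular, and its $(q,p)$ block is

$$\frac1{\lambda+\nu_p}\Big(\prod_{r=p+1}^q\frac{\nu_r}{\lambda+\nu_r}\Big)T_q\cdots T_{p+1}. \tag{21}$$

After multiplication by $\lambda$, the scalar factor in (21) is at most one. It is also at most $\nu_r/\nu_p$ for every $r$ with $p<r\leqslant q$. If $\alpha>0$, take $r$ to be the last ancestor in this range. In either case the factor is at most $R^{-2\alpha}$. By (20), each off-diagonal block of $\lambda(\lambda I+B)^{-1}$ has norm at most $\sqrt D/R=1/(4s)$. Thus (13) holds for $B$ with $M=2$.

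When $\lambda=0$, each block (21) has norm at most $R^{2l_p+\alpha}\sqrt D\leqslant R^{2t}\sqrt D$. Hence $\|B^{-1}\|\leqslant R^{2t+1}$, and $A=\frac12B$ satisfies both (7) and (13). Its order is at most $400s^4$, and we extend it to order $N$ by adjoining an identity matrix.

Let $b$ have all elements $\frac12$ in block $0$ and vanish elsewhere. Then $x_0$ is the vector $\mathbf 1$ of ones. By (20) the other blocks of $x$ have norm at most $\sqrt D/R$, so $\|x\|=1$. The last block is

$$x_n=R^{-m}W_d\cdots W_1\mathbf 1.$$

One product with $A$ or $A^{\mathsf T}$ can be obtained from one round in Lemma 5. If $\|Z-x\|\leqslant\frac12R^{-m}$, then $R^m/\sqrt D$ times the $n$th block of $Z$ lies within Euclidean distance $\frac12$ of $v$, where $v_0=\mathbf 1/\sqrt D$. For some fixed $W_1,\dots,W_d$, therefore, the error exceeds $\frac12R^{-m}\geqslant s^{-8m-1}$ with probability at least $\frac13$.

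It remains to bound $m$. By the choice of $t$, either $2^{t+1}>s$, in which case $m=2$, or $\kappa<2R^{2t+3}\leqslant s^{16t+25}$, in which case $2^t>\frac14\kappa^{1/(24\log s)}$. In both cases $m\leqslant2+4s\kappa^{-1/(24\log s)}$, and (19) follows.

**8. *Scope of the results.*** We end with three remarks.

(i) Take $M=2$ and $\delta=\frac14$, and suppose that the hypotheses of Theorems 4 and 5 both hold. If the best error which can be guaranteed is written as $s^{-\theta s}$, then

$$c\,\kappa^{-14/\log s}\leqslant\theta\leqslant49\,\kappa^{-1/(24\log s)}.$$

A restriction like the second in (17) is also necessary. If $\log\kappa\geqslant24(\log s)^2$ and $N\geqslant400s^4$, Theorem 5 shows that no error below $s^{-49}$ can be guaranteed. We have not determined the best numerical constants here, and Theorem 5 makes no assertion about the smaller class with $M=1$.

(ii) Halton's estimates are unbiased, and (2) bounds their variance. Theorems 1 and 4 bound the error of all components simultaneously, outside an event of prescribed probability. We do not claim a factorial rate in mean square.

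(iii) The constants are large, and no experiments are reported. The results concern the number of products, and are of interest when $s$ lies between a power of $\log N$ and $N$. They make no claim to improve the running time of methods which read the elements of the matrix, such as that of Cohen *et al.* (**4**). In this measure of cost, and in the range of the Corollary, sequential Monte Carlo is asymptotically optimal, and is more efficient than every deterministic method by an unbounded factor.
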